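# On the Aubin Property and Local Uniqueness of M-stationary Points in MPCCs over Polyhedra, Lorentz and Semidefinite Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the map which assigns to a parameter the M-stationary points and multipliers of a mathematical program with complementarity constraints (MPCC). The data are $C^2$, and complementarity is taken with respect to a product of convex polyhedra, Lorentz cones and semidefinite cones. For the nonnegative orthant, Červinka, Outrata and Pištěk gave a coderivative condition, incorporating a constraint qualification, which is sufficient for the Aubin property of this map. We prove that it yields a single-valued Lipschitzian localization consisting of strongly stationary points, and that it is equivalent to explicit sign, rank and inertia conditions. Under a transversality assumption it is also necessary for the Aubin property. For $C^\infty$ data and any number of parameters, this assumption holds at all points of the graph after almost every tilt of the objective and shift of the constraint. Neither local optimality nor strict complementarity is assumed.

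**Keywords** Conic complementarity constraints · M-stationarity · Aubin property · Strong regularity · Semialgebraic sets

**Mathematics Subject Classifications (2020)** 90C31 · 90C33 · 49J53 · 90C22

## 1 Introduction

In [3], Červinka, Outrata and Pištěk examined the multifunction $\mathcal S$ which sends the parameter of an MPCC over $\mathbb R^m_+$ to its M(Mordukhovich)-stationary points and multipliers. By differentiating the coderivative of $N_{\mathbb R^m_+}$ once more, they obtained a sufficient condition for the Aubin property of $\mathcal S$ [3, Theorem 3]. Joined with the standard constraint qualification, it becomes the pointwise test [3, Corollary 1], which we call the *coderivative condition*. This test may split into exponentially many linear systems. Its necessity is established only when a certain Jacobian is surjective, which requires at least $2m$ parameters. Its conclusion leaves open whether the perturbed stationary points are unique.

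Uniqueness is built into Kojima's notion of strong stability [19], which was brought to MPCCs in [24]. For the orthant and under the linear independence constraint qualification (MPCC-LICQ), strong stability has been characterized for C-stationary points in [17] and for M-stationary points in [15]. Upper Lipschitz and Hölder estimates can be found in [11], and weaker sufficient conditions for the Aubin property of general implicit multifunctions in [12]. M-stationarity conditions for semidefinite and Lorentz cone complementarity were derived in [6, 25]. We know of no characterization of the Aubin property for these two classes.

Another line of research begins with Dontchev and Rockafellar [7], who proved that the Aubin property implies local uniqueness for canonically perturbed variational inequalities over polyhedra. This was extended to local minimizers of Lorentz cone and semidefinite programs in [4, 5], and to generalized equations over $C^2$-cone reducible convex sets by Ma and Sun [20]. Composite problems are treated in [13], and definable prox-regular functions by Ouyang and Milzarek [21]. All these results presuppose convexity or prox-regularity, which complementarity sets do not possess in general.

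We show that the missing convexity is itself a consequence of stability. Under metric regularity, the graph of the limiting normal cone mapping of a pointed semialgebraic cone agrees, near the reference pair over the vertex, with that of its convex hull (Theorem 1). For products of convex polyhedra, Lorentz cones and semidefinite cones this leads to the following results (Theorem 3).

- For every $C^2$ parameterization, the coderivative condition implies that $\mathcal S$ is locally single-valued and Lipschitz, with S(Strong)-stationary values.
- The coderivative condition is equivalent to a sign condition on the multipliers, a rank condition and the equality of two inertia indices. No second-order coderivative has to be computed.
- Transversality can replace surjectivity in the converse statement. Consequently, for almost all tilts and shifts of $C^\infty$ data, the Aubin property is equivalent to these conditions at every point of the graph, even if the parameter is a scalar.

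We do not characterize the Aubin property for individual parameterizations which violate transversality.

Section 2 describes the model and reduces its constraint set to a cone. Theorem 1 is proved in Section 3. Section 4 deals with the linearized stationarity system and with the coderivative of $\mathcal S$. The stability theorems follow in Section 5, together with examples showing the role of their assumptions.

We write $T_X$, $\widehat N_X$ and $N_X$ for the contingent, regular normal and limiting normal cones to a closed set $X$, and $D^*$ for the limiting coderivative. Thus $\operatorname{Gph}N_X$ is the closure of $\operatorname{Gph}\widehat N_X$. Further, $C^\circ$ is the negative polar of a cone $C$, and $P_C$ is the projection onto a closed convex set $C$.

A multifunction $S$ has the *Aubin property* around $(\bar p,\bar\xi)\in\operatorname{Gph}S$ if, for some $\kappa$ and some neighborhoods $\mathcal U$ of $\bar p$ and $\mathcal V$ of $\bar\xi$,
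$$S(p)\cap\mathcal V\subset S(p')+\kappa\|p-p'\|\mathbb B\qquad(p,p'\in\mathcal U),$$
where $\mathbb B$ is the closed unit ball. It has a *Lipschitzian localization* there if $\mathcal U,\mathcal V$ can be chosen so that $S(\cdot)\cap\mathcal V$ is single-valued and Lipschitz on $\mathcal U$. The following known facts will be used.

**(F1)** A closed-graph multifunction $S$ has the Aubin property around $(\bar p,\bar\xi)$ if and only if $(p^*,0)\in N_{\operatorname{Gph}S}(\bar p,\bar\xi)$ implies $p^*=0$. This is the Mordukhovich criterion [23, Theorem 9.40].

**(F2)** Let $\Psi$ be $C^1$, $X$ closed and $\Psi(\xi)\in X$. Then $\nabla\Psi(\xi)^\top\widehat N_X(\Psi(\xi))\subset\widehat N_{\Psi^{-1}(X)}(\xi)$. If $\ker\nabla\Psi(\xi)^\top\cap N_X(\Psi(\xi))=\{0\}$, then $N_{\Psi^{-1}(X)}(\xi)\subset\nabla\Psi(\xi)^\top N_X(\Psi(\xi))$. Both inclusions are equalities if $\nabla\Psi(\xi)$ is surjective [23, 6.7 and 6.14].

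**(F3)** Let $\varphi$ be $C^1$, let $Q$ have a closed graph, and let $0\in\varphi(\bar p,\bar\xi)+Q(\bar\xi)$. Put
$$\Phi(\xi)=\varphi(\bar p,\bar\xi)+\nabla_\xi\varphi(\bar p,\bar\xi)(\xi-\bar\xi)+Q(\xi).$$
If $(\varphi(\bar p,\cdot)+Q)^{-1}$ has the Aubin property around $(0,\bar\xi)$, so has $\Phi^{-1}$. If $\Phi^{-1}$ has a Lipschitzian localization around $(0,\bar\xi)$, then $p\mapsto\{\xi\mid0\in\varphi(p,\xi)+Q(\xi)\}$ has one around $(\bar p,\bar\xi)$. These are the theorems of Lyusternik–Graves and Robinson [8, Sections 3F, 3G].

**(F4)** For a closed convex set $C$ and $w\in C$, one has $P_C(w+h)=w+P_{T_C(w)}(h)+o(\|h\|)$ [26]. Wherever it exists, $\nabla P_C$ is symmetric with eigenvalues in $[0,1]$. If $C$ is a cone, then $P_C+P_{C^\circ}=I$.

From [1, Chapters 2 and 9] we take the basic properties of semialgebraic sets. These include stability under first-order definitions, finite $C^\infty$ Whitney stratifications compatible with given subsets, generic smoothness of maps, the semialgebraic Sard theorem, and the inequality $\dim(\overline X\setminus X)<\dim X$.

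## 2 Problem Formulation and Preliminaries

Our object is the program
$$\text{minimize } f(p,x,y)\quad\text{subject to}\quad 0\in F(p,x,y)+N_K(y),\tag{1}$$
where $p\in\mathbb R^s$, $x\in\mathbb R^n$, $y\in\mathbb R^m$, the functions $f,F$ are $C^2$, and $K$ is closed and convex. We call $K$ *standard* if it is a finite product of convex polyhedra, Lorentz cones $\{(y_0,\hat y)\mid y_0\ge\|\hat y\|\}$ of dimension at least three, and cones $\mathbb S^j_+$ of positive semidefinite matrices. Symmetric matrices carry the trace inner product.

With $z=(x,y)$, $G=(y,-F)$ and $\Omega=\operatorname{Gph}N_K$, problem (1) is an instance of
$$\text{minimize } f(p,z)\quad\text{subject to}\quad G(p,z)\in\Omega,\tag{2}$$
where $z\in\mathbb R^d$, $\Omega\subset\mathbb R^k$ is closed, and $f,G$ are $C^2$. Put $\mathcal L=f+\langle\lambda,G\rangle$. Following [10], a pair $(z,\lambda)$ is *M-stationary* if
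$$\nabla_z\mathcal L(p,z,\lambda)=0,\qquad\lambda\in N_\Omega(G(p,z)),\tag{3}$$
and *S-stationary* if moreover $\lambda\in\widehat N_\Omega(G(p,z))$. Let $\mathcal S(p)$ be the solution set of (3). Then $\operatorname{Gph}\mathcal S=\Psi^{-1}(\Lambda)$, where
$$\Psi(p,z,\lambda)=\big(\nabla_z\mathcal L(p,z,\lambda),\,G(p,z),\,\lambda\big),\qquad\Lambda=\{0\}\times\operatorname{Gph}N_\Omega.\tag{4}$$
We fix $(\bar p,\bar z,\bar\lambda)\in\operatorname{Gph}\mathcal S$. Local properties refer to this point, and the data need only be defined near it. The *coderivative condition* reads
$$\nabla_{(z,\lambda)}\Psi(\bar p,\bar z,\bar\lambda)^\top u=0,\quad u\in N_\Lambda(\Psi(\bar p,\bar z,\bar\lambda))\quad\Longrightarrow\quad u=0.\tag{5}$$
It involves only the nominal data $f(\bar p,\cdot)$, $G(\bar p,\cdot)$. By a *parameterization* we mean any problem (2), with any finite-dimensional parameter and the same $\Omega$, which has these nominal data near $\bar z$.

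For problem (1) write $\lambda=(\mu,-\nu)$. Then (3) becomes
$$\nabla_xf+\nabla_xF^\top\nu=0,\qquad\nabla_yf+\nabla_yF^\top\nu+\mu=0,\qquad\mu\in D^*N_K(y,-F)(\nu).$$
In [3], where $K=\mathbb R^m_+$, the variable $\mu$ is eliminated by the second equation. This changes nothing essential. Indeed, subtract $\nabla_y\mathcal L$ from the $\mu$-component of $\Psi$, an operation which preserves $\Lambda$. Up to order and signs, the result is the map $\Psi$ of [3] together with the component $\nabla_y\mathcal L$. That component is the only one containing $\mu$, and its $\mu$-derivative is the identity. Hence (5) is the hypothesis of [3, Corollary 1], and surjectivity of $\nabla\Psi$ means the same in both papers.

*Example 1* Let $x,y,p_1,p_2$ be symmetric $j\times j$ matrices, and consider
$$\text{minimize }\tfrac12\|x-p_1\|^2+\tfrac12\|y-p_2\|^2\quad\text{subject to}\quad0\in x+N_{\mathbb S^j_+}(y).$$
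Here $\nu=p_1-x$, $\mu=p_2-y$, and $\nabla\Psi$ is surjective. If $\bar p_1,\bar p_2\preceq0$, the origin is S-stationary and is the unique global minimizer. We return to its stability in Section 5.

The next notion is the cone reducibility of [2, Definition 3.135], with convexity replaced by semialgebraicity.

**Definition 1** A closed cone is *pointed* if its polar has nonempty interior. A closed set $\Omega$ is *reducible* at $\bar\omega\in\Omega$ if there are a pointed closed semialgebraic cone $D\subset\mathbb R^l$, $l\ge0$, and a $C^2$ map $\Xi$ such that $\Xi(\bar\omega)=0$, $\nabla\Xi(\bar\omega)$ is surjective, and $\Omega=\Xi^{-1}(D)$ near $\bar\omega$.

Reducibility is preserved by products. A standard set is reducible at each of its points. For a polyhedron one takes the tangent cone modulo its lineality space, and for $\mathbb S^j_+$ a Schur complement. For the Lorentz cone one takes the identity at the vertex and $y_0-\|\hat y\|$ at other boundary points; cf. [2, Section 3.4.4].

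We need the same property for $\operatorname{Gph}N_K$. Given $(\bar y,\bar v)\in\operatorname{Gph}N_K$, put
$$\mathcal K=T_K(\bar y)\cap\bar v^\perp,\qquad E=\operatorname{span}\mathcal K\cap(\mathcal K\cap-\mathcal K)^\perp,\qquad K_0=\mathcal K\cap E.$$
Polars, interiors and normal cones of $K_0$ are taken in $E$. Both $K_0$ and $K_0^\circ$ have nonempty interior.

**Lemma 1** *Let $K$ be a convex polyhedron, a Lorentz cone or a semidefinite cone. Then $\operatorname{Gph}N_K$ is reducible at $(\bar y,\bar v)$ to $D=\{0\}\times\operatorname{Gph}N_{K_0}$ by a map $\Xi$ satisfying*
$$\nabla\Xi(\bar y,\bar v)(e_1,e_2)=(0,e_1,e_2)\qquad(e_1,e_2\in E).\tag{6}$$
*The cone $K_0$ is polyhedral, Lorentz or semidefinite, and $D^\circ$ is reducible at each of its points.*

*Proof* Let $K$ be polyhedral. By the reduction lemma of [7], $\operatorname{Gph}N_K-(\bar y,\bar v)$ agrees with $\operatorname{Gph}N_{\mathcal K}$ near the origin. The space is the orthogonal sum of $\mathcal K^\perp$, $\mathcal K\cap-\mathcal K$ and $E$. So we may take
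$$\Xi(\bar y+y,\bar v+v)=\big((P_{\mathcal K^\perp}y,\,P_{\mathcal K\cap-\mathcal K}v),\,P_Ey,\,P_Ev\big).$$

Let $K$ be a Lorentz cone. If $\bar y=\bar v=0$, then $K_0=K$ and $\Xi$ is the identity. If $\bar y\in\operatorname{int}K$, or $\bar v\in\operatorname{int}K^\circ$, or both vectors are nonzero, then $E=\{0\}$ and the graph is locally a smooth manifold. Any defining submersion then serves as $\Xi$.

Two cases remain. Put $\phi(y)=(y_0-\|\hat y\|)/\sqrt2$, and let the columns of $U(y)$ be a locally smooth basis of $\nabla\phi(y)^\perp$. If $\bar y\in\operatorname{bd}K\setminus\{0\}$ and $\bar v=0$, take $e=\nabla\phi(\bar y)$ and
$$\Xi(y,v)=\big(U(y)^\top v,\ \phi(y)e,\ \langle\nabla\phi(y),v\rangle e\big).$$
If $\bar y=0$ and $\bar v\in\operatorname{bd}K^\circ\setminus\{0\}$, take $e=\nabla\phi(-\bar v)$ and
$$\Xi(y,v)=\big(U(-v)^\top y,\ \langle\nabla\phi(-v),y\rangle e,\ -\phi(-v)e\big).$$
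In both cases $K_0=\mathbb R_+e$. The assertions follow from $\|\nabla\phi\|=1$, from $N_K(y)=N_{\mathbb R_+}(\phi(y))\nabla\phi(y)$, and from the invariance of the graph under $(y,v)\mapsto(-v,-y)$.

Let $K$ be a semidefinite cone. In a suitable orthonormal basis,
$$\bar y=\operatorname{diag}(\bar y_{\alpha\alpha},0_{\beta\beta},0_{\gamma\gamma}),\qquad\bar v=\operatorname{diag}(0_{\alpha\alpha},0_{\beta\beta},\bar v_{\gamma\gamma}),$$
with $\bar y_{\alpha\alpha}\succ0$ and $\bar v_{\gamma\gamma}\prec0$. Then $\mathcal K=\{h\mid h_{\beta\beta}\succeq0,\ h_{\beta\gamma}=0,\ h_{\gamma\gamma}=0\}$. So $E$ is the $\beta\beta$-block and $K_0=\mathbb S^{|\beta|}_+$.

The graph is given by $y\succeq0$, $v\preceq0$, $yv=0$, and is invariant under $(y,v)\mapsto(TyT^\top,T^{-\top}vT^{-1})$ for nonsingular $T$. With $\delta=\beta\cup\gamma$ put
$$T=\begin{pmatrix}I&0\\-y_{\delta\alpha}y_{\alpha\alpha}^{-1}&I\end{pmatrix},\qquad TyT^\top=\operatorname{diag}(y_{\alpha\alpha},y'),\qquad v'=T^{-\top}vT^{-1}.$$
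Near $(\bar y,\bar v)$, the pair $(y,v)$ lies in the graph exactly when $v'_{\alpha\alpha}=0$, $v'_{\alpha\delta}=0$ and $(y',v'_{\delta\delta})\in\operatorname{Gph}N_{\mathbb S_+^{|\delta|}}$. The map $(y,v)\mapsto(y',v')$ is a submersion at $(\bar y,\bar v)$, because it equals $(y_{\delta\delta},v)$ when $y_{\alpha\delta}=0$.

Repeat this step for $(y',v'_{\delta\delta})$, with the roles of the two matrices exchanged and with the pivot $v'_{\gamma\gamma}$. Let $\Xi$ consist of the four blocks which have to vanish, followed by the remaining pair of $\beta\beta$-blocks. If $(y,v)$ differs from $(\bar y,\bar v)$ only in the $\beta\beta$-blocks, both congruences are the identity. This gives (6).

In all cases $D^\circ$ is the product of a Euclidean space with $K_0^\circ\times K_0$. So it has nonempty interior and is isometric to a standard cone. □

We also fix some terminology for single-valued maps. A continuous map $\theta$ from a subset $X$ of a Euclidean space into $\mathbb R^q$ is *metrically regular* around $\bar\xi\in X$ with constant $\kappa$ if, for all $\xi\in X$ near $\bar\xi$ and all $r$ near $\theta(\bar\xi)$, there is $\xi'\in X$ with
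$$\theta(\xi')=r,\qquad\|\xi'-\xi\|\le\kappa\|r-\theta(\xi)\|.$$
This property passes to nearby points with the same constant, and survives bi-Lipschitz changes of variables. We call $\theta$ *Lipschitz invertible* at $\bar\xi$ if it is a bi-Lipschitz map of a neighborhood of $\bar\xi$ in $X$ onto a neighborhood of $\theta(\bar\xi)$.

**Lemma 2** *Let $\theta$ be metrically regular around $\bar\xi$ with constant $\kappa$. Suppose that $X$ agrees near $\bar\xi$ with $\bar\xi+T$, where $T$ is a closed cone, and that*
$$\theta(\bar\xi+h)=\theta(\bar\xi)+\theta'(h)+o(\|h\|)\qquad(h\in T),$$
*with $\theta'$ continuous and positively homogeneous. Then $\theta':T\to\mathbb R^q$ is surjective and metrically regular with constant $\kappa$ around every point.*

*Proof* Given $h\in T$ and $r'\in\mathbb R^q$, apply the definition to $\bar\xi+th$ and $\theta(\bar\xi)+tr'$ for small $t>0$. This gives points $\bar\xi+th_t$ with $h_t\in T$ bounded. Any cluster point $h'$ of $h_t$ as $t\downarrow0$ satisfies $\theta'(h')=r'$ and $\|h'-h\|\le\kappa\|r'-\theta'(h)\|$. □

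## 3 Local Structure of $\operatorname{Gph}N_D$

In this section $D\subset\mathbb R^l$ is a pointed closed semialgebraic cone, $C=D^{\circ\circ}$ is its closed convex hull, $\Gamma=\operatorname{Gph}N_D$, and $\bar\eta\in N_D(0)$. Since $D$ is a cone,
$$\widehat N_D(0)=D^\circ,\qquad\text{and}\qquad\langle w,\eta\rangle=0,\ \ \eta\in N_D(0)\quad\text{for all }(w,\eta)\in\Gamma.\tag{7}$$
We are interested in the following property.

**(C1)** $\operatorname{Gph}N_D$ and $\operatorname{Gph}N_C$ coincide near $(0,\bar\eta)$.

The first step is to show that a semialgebraic set cannot have a boundary if it is mapped in a metrically regular way into a space of its own dimension.

**Lemma 3** *Let $\bar\xi\in Y$ have a neighborhood in $Y$ which is the image of an open ball of $\mathbb R^q$ under a semialgebraic bi-Lipschitz map. Let $X\ni\bar\xi$ be closed and semialgebraic, with $X\subset Y$ near $\bar\xi$. If the restriction to $X$ of an affine map into $\mathbb R^q$ is metrically regular around $\bar\xi$, then $X=Y$ near $\bar\xi$.*

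*Proof* The case $q=0$ is trivial. After passing to the chart and shrinking it, $Y$ is an open ball of $\mathbb R^q$ and $X$ is relatively closed in $Y$. We have a semialgebraic Lipschitz map $\theta:Y\to\mathbb R^q$ whose restriction to $X$ is metrically regular around every point of $X$. As $\theta(X)$ has interior points, $\dim X=q$, and so $\operatorname{int}X\ne\emptyset$.

Suppose that $X\ne Y$. The boundary $B$ of $X$ in $Y$ has dimension at most $q-1$. Outside a closed semialgebraic set $B_0$ of dimension at most $q-2$ (empty if $q=1$), it is a smooth hypersurface. The set $Y\setminus B_0$ is connected. It is covered by the closures of $\operatorname{int}X$ and of $Y\setminus X$, and meets both. Hence it contains a point common to these closures.

Near this point we flatten $B$ by a semialgebraic diffeomorphism. Each side of $B$ lies either in $X$ or in its complement, and both possibilities occur. So locally
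$$X=\{(u,t)\in\mathbb R^{q-1}\times\mathbb R\mid t\ge0\}.$$

For $t>0$ the quotient $\Delta(u,t)=(\theta(u,t)-\theta(u,0))/t$ is bounded, continuous and semialgebraic. Its graph has dimension $q$, so the points added by taking the closure form a set of dimension at most $q-1$. Therefore, for almost every $u$, the set of cluster values of $\Delta$ at $(u,0)$ is finite. This set is also connected, being the decreasing intersection of the closures of the images of half-balls, which are compact and connected. So it is a single point $c$.

Choose such a $u$ at which $\theta(\cdot,0)$ is differentiable. Then
$$\theta(u+h,t)=\theta(u,0)+\nabla_u\theta(u,0)h+tc+o(\|h\|+t)\qquad(t\ge0).$$
By Lemma 2, a linear map of $\mathbb R^q$ into itself sends a half-space onto $\mathbb R^q$. This is impossible. □

**Theorem 1** *Let $\Theta:\mathbb R^d\times\mathbb R^l\times\mathbb R^l\to\mathbb R^{d+l}$ be affine. If its restriction to $\mathbb R^d\times\Gamma$ is metrically regular around $(0,0,\bar\eta)$, then (C1) holds.*

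*Proof* Choose an open ball $W_0$ centered at $\bar\eta$ such that the restriction is metrically regular around $(0,0,\eta)$ for all $\eta\in N_D(0)\cap W_0$. We claim that $N_D(0)\cap W_0\subset D^\circ$.

Suppose not. By stratification, there is an open ball $W\subset W_0\setminus D^\circ$ such that $\Sigma=N_D(0)\cap W$ is a nonempty smooth manifold. Partition $\operatorname{Gph}\widehat N_D\cap(\mathbb R^l\times W)$ into finitely many smooth semialgebraic manifolds. By (7), the projection $(w,\eta)\mapsto\eta$ maps each of them into $\Sigma$. By the semialgebraic Sard theorem, the critical values of these maps are nowhere dense in $\Sigma$. Replacing $W$ by a smaller ball which still meets $\Sigma$, we may assume that there are none.

We now use the conormal argument familiar from projective duality. Let $\eta\in\widehat N_D(w)\cap W$ and $\dot\eta\in T_\Sigma(\eta)$. There is a smooth curve in $\operatorname{Gph}\widehat N_D$ passing through $(w,\eta)$ with some velocity $(\dot w,\dot\eta)$. As $\pm\dot w\in T_D(w)$, we have $\langle\dot w,\eta\rangle=0$. Differentiating the identity $\langle w,\eta\rangle=0$ along the curve then gives $\langle w,\dot\eta\rangle=0$. Since $\Sigma$ is closed in $W$, a passage to limits yields
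$$\Gamma\cap(\mathbb R^l\times W)\subset Y:=\{(w,\eta)\mid\eta\in\Sigma,\ w\perp T_\Sigma(\eta)\}.$$

The set $Y$ is a smooth semialgebraic manifold of dimension $l$. For $\eta\in\Sigma$, Lemma 3 applied to $\mathbb R^d\times\Gamma$ and $\mathbb R^d\times Y$ shows that $\Gamma=Y$ near $(0,\eta)$. Hence the cone $D$ contains the subspace $T_\Sigma(\eta)^\perp$. By pointedness this subspace is trivial, so $Y=\{0\}\times\Sigma$.

Since $\operatorname{Gph}\widehat N_D$ is dense in $\Gamma$, it contains a pair $(w,\eta)$ with $\eta\in W$. Then $w=0$ and $\eta\in\widehat N_D(0)=D^\circ$, contrary to the choice of $W$. The claim is proved.

By the claim and (7), every $(w,\eta)\in\Gamma$ with $\eta\in W_0$ satisfies $w\in C$, $\eta\in C^\circ$ and $\langle w,\eta\rangle=0$. Thus $\Gamma\subset\operatorname{Gph}N_C$ near $(0,\bar\eta)$. The latter graph is the image of $\mathbb R^l$ under the semialgebraic bi-Lipschitz map $\xi\mapsto(P_C\xi,\xi-P_C\xi)$. A second application of Lemma 3 gives (C1). □

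For the cones of Lemma 1, property (C1) is a sign condition. It can be checked factor by factor, and factors $\{0\}$ play no role.

**Proposition 1** *Let $D=\operatorname{Gph}N_{K_0}$ with $K_0$ as in Lemma 1, and let $\bar\eta=(\bar\eta_1,\bar\eta_2)\in N_D(0)$. If $K_0$ is polyhedral, (C1) is equivalent to*
$$\bar\eta_1\in K_0^\circ,\quad\bar\eta_2\in K_0,\quad(K_0\cap\bar\eta_1^\perp)\perp(K_0^\circ\cap\bar\eta_2^\perp).\tag{8}$$
*If $K_0$ is a Lorentz or semidefinite cone, (C1) is equivalent to*
$$\bar\eta\in(\operatorname{int}K_0^\circ\times K_0)\cup(K_0^\circ\times\operatorname{int}K_0).\tag{9}$$

*Proof* Here $C=K_0\times K_0^\circ$ and $D^\circ=K_0^\circ\times K_0$. By (7) and the inclusion $N_C(w)\subset\widehat N_D(w)$ for $w\in D$, property (C1) holds exactly when $\bar\eta$ has a neighborhood $W$ such that

(a) $N_D(0)\cap W\subset D^\circ$;

(b) $C\cap\eta^\perp\subset D$ for all $\eta\in D^\circ\cap W$.

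The inclusion in (b) means that $K_0\cap\eta_1^\perp$ is orthogonal to $K_0^\circ\cap\eta_2^\perp$. In particular, (8) is always necessary.

Let $K_0$ be polyhedral and let (8) hold. The faces exposed by $\eta$ near $\bar\eta$ are contained in those exposed by $\bar\eta$, which gives (b). By [7, proof of Theorem 2], $N_D(0)$ is the union of the sets
$$(Q_1-Q_2)^\circ\times(Q_1-Q_2),$$
where $Q_2\subset Q_1$ are closed faces of $K_0$. Only the sets containing $\bar\eta$ matter for (a). For such a set, $Q_2\subset K_0\cap\bar\eta_1^\perp$, so (8) gives
$$Q_1-Q_2\subset(K_0^\circ\cap\bar\eta_2^\perp)^\circ=T_{K_0}(\bar\eta_2).$$
Moreover, $\bar\eta_2\in K_0\cap\operatorname{span}Q_1=Q_1$. Hence $Q_1$ contains the smallest face containing $\bar\eta_2$, namely $K_0\cap(K_0^\circ\cap\bar\eta_2^\perp)^\perp$. By (8) that face contains $K_0\cap\bar\eta_1^\perp$, and therefore
$$(Q_1-Q_2)^\circ\subset(K_0\cap\bar\eta_1^\perp)^\circ=T_{K_0^\circ}(\bar\eta_1).$$
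The product of the two tangent cones agrees with $D^\circ$ near $\bar\eta$. This proves (a).

Now let $K_0$ be a Lorentz or semidefinite cone. Suppose that $\bar\eta_1\in\operatorname{int}K_0^\circ$, and take $W=\operatorname{int}K_0^\circ\times E$. Then (b) is clear. Let $\eta\in\widehat N_D(y,v)\cap W$. Since $(ty,v)\in D$ for all $t>0$, we have $\langle\eta_1,y\rangle=0$, and so $y=0$. Since $\{0\}\times K_0^\circ\subset D$, we get $\eta_2\in N_{K_0^\circ}(v)\subset K_0$. Taking limits gives (a). The case $\bar\eta_2\in\operatorname{int}K_0$ is symmetric.

Finally, let $\bar\eta\in D^\circ$ violate (9). Choose nonzero $y\in K_0\cap\bar\eta_1^\perp$ and $v\in K_0^\circ\cap\bar\eta_2^\perp$. Let $\rho$ range over the rotations about the axis of the Lorentz cone, or over the conjugations by special orthogonal matrices, respectively. These form a compact connected Lie group of isometries preserving $K_0$. The mean of $\rho y$ is a positive multiple of the axis vector or of the identity matrix. So the analytic function $\rho\mapsto\langle\rho y,v\rangle$ has negative mean, and it cannot vanish on a neighborhood of the identity. Hence the inclusion in (b) fails at points $(\rho\bar\eta_1,\bar\eta_2)$ arbitrarily close to $\bar\eta$. □

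## 4 Linearization and Coderivatives of Stationarity Maps

Let $\Omega$ be reducible at $G(\bar p,\bar z)$ by $(\Xi,D)$, and put $g=\Xi\circ G$. By (F2), near the reference point the substitution $\lambda=\nabla\Xi(G(p,z))^\top\eta$ turns (3) into
$$\nabla_zf(p,z)+\nabla_zg(p,z)^\top\eta=0,\qquad\eta\in N_D(g(p,z)).\tag{10}$$
Conversely, $\eta=(\nabla\Xi\nabla\Xi^\top)^{-1}\nabla\Xi\,\lambda$. Both substitutions are $C^1$ and leave $(p,z)$ unchanged. So they preserve the Aubin property and Lipschitzian localizations, and by (F2) also S-stationarity.

Let $\bar\eta$ correspond to $\bar\lambda$. With $C$ and $\Gamma$ as in Section 3, put
$$J=\nabla_zg(\bar p,\bar z),\qquad H=\nabla^2_{zz}(f+\langle\bar\eta,g\rangle)(\bar p,\bar z),\qquad V=\operatorname{span}(C\cap\bar\eta^\perp).$$
The linearization of (10) is described by the map
$$\Theta(h,w,\eta)=\big(Hh+J^\top(\eta-\bar\eta),\ Jh-w\big),\qquad(h,w,\eta)\in\mathbb R^d\times\Gamma.\tag{11}$$
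Besides (C1), we consider two further conditions.

**(C2)** $J$ is surjective.

**(C3)** The quadratic form of $H$ is nondegenerate on $L_0=\ker J$ and on $L_1=J^{-1}(V)$, and has the same number of negative eigenvalues on both subspaces.

Under (C1) only the convex cone $C$ matters, and the next lemma deals with this situation. The invertibility assertion in its part (a) also follows from [21, Theorem 1.2], whose proof likewise combines inertia with induction on the dimension. For $C^2$-cone reducible $C$ it follows from [20]. We give a direct proof which also yields the definiteness needed for (C3).

**Lemma 4** *Let $C\subset\mathbb R^l$ be a pointed closed convex semialgebraic cone, $\bar\eta\in C^\circ$ and $V=\operatorname{span}(C\cap\bar\eta^\perp)$. For a symmetric matrix $M$, define $\vartheta(w,\eta)=Mw+\eta$ on $\operatorname{Gph}N_C$.*

*(a) If $\vartheta$ is metrically regular around $(0,\bar\eta)$, then it is Lipschitz invertible there, and $M$ is positive definite on $V$.*

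*(b) If $M$ is positive definite on $V$ and $C^\circ$ is reducible at $\bar\eta$, then $\vartheta$ is Lipschitz invertible at $(0,\bar\eta)$.*

*Proof* Multiplying $w$ by a positive constant preserves $\operatorname{Gph}N_C$, so we may assume $\|M\|<1$. Put $A_t=(I-tM)^{-1}$ for $0<t\le1$, $A=A_1$, and $\mathcal M_C=A-P_C$. Then
$$\vartheta(P_C\xi,\xi-P_C\xi)=A^{-1}\mathcal M_C(\xi),$$
which is Robinson's normal map [22]. It suffices to study $\mathcal M_C$ near $\bar\eta$. For a subspace $L$,
$$M\text{ is positive definite on }L\iff\|A^{-1/2}P_L\|<1\iff A-P_L\succ0.\tag{12}$$
Applying (F4) to $C^\circ$, we get for every $\eta\in C^\circ$
$$\mathcal M_C(\eta+h)=\mathcal M_C(\eta)+\mathcal M_{C\cap\eta^\perp}(h)+o(\|h\|).\tag{13}$$

Call $\xi$ *generic* if, near $\xi$, the map $P_C$ is $C^1$ and $I-\nabla P_C$ has constant rank. By semialgebraicity, almost every point is generic. Suppose that $\nabla\mathcal M_C\succeq cI$, $c>0$, at the generic points of an open convex set. Then the Lipschitz map $\mathcal M_C$ is strongly monotone on this set, and hence Lipschitz invertible at each of its points.

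*Step 1.* Let $\mathcal M_C$ be metrically regular with constant $\kappa$ around every point of an open ball $U$ centered in $C^\circ$. Let $\xi\in U$ be generic, put $\eta=\xi-P_C\xi$, and assume that $M$ is positive definite on $\operatorname{span}(C\cap\eta^\perp)$. We show that $\nabla\mathcal M_C(\xi)\succeq\kappa^{-1}I$.

Put $R=\nabla P_C(\xi)$. By the constant rank theorem, $\ker(I-R)$ is tangent to the fiber $(I-P_C)^{-1}(\eta)=\eta+(C\cap\eta^\perp)$. So $M$ is positive definite on the kernel of $I-R\succeq0$. Consequently,
$$A_t-R\succeq I-R+tM\succ0\qquad\text{for small }t>0.$$

For $0<t\le1$, the map $\chi_t=tI+(1-t)P_{C^\circ}$ multiplies the $C$-component of the Moreau decomposition by $t$. It is a bi-Lipschitz bijection with $P_C\circ\chi_t=tP_C$. It is also nonexpansive and fixes the center of $U$, so $\chi_t(\xi)\in U$. Hence $\mathcal M_C\circ\chi_t$ is metrically regular around $\xi$. By Lemma 2, its Jacobian
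$$A\big(I-(1-t)R\big)-tR=AA_t^{-1}(A_t-R)$$
is nonsingular. The symmetric matrices $A_t-R$ therefore remain positive definite up to $t=1$. Finally, $\|(A-R)^{-1}\|\le\kappa$ by Lemma 2.

*Step 2.* We show that if $\mathcal M_C$ is metrically regular around $0$, then $M$ is positive definite on $L=\operatorname{span}C$. We use induction on $\dim C$, the case $C=\{0\}$ being trivial. By homogeneity, $\mathcal M_C$ is metrically regular everywhere with one constant.

As $C\neq\{0\}$ is pointed, its relative boundary is nonempty. That boundary is locally the graph of a convex function, so it contains a point $w$ with
$$T_C(w)=\{h\in L\mid\langle e,h\rangle\le0\}$$
for some unit vector $e\in L$. Here $e\in C^\circ$ and $\langle e,w\rangle=0$.

If $\langle e,\xi\rangle>0$, then $\eta=\xi-P_C\xi$ satisfies $\langle e,\eta\rangle>0$, and so $\dim(C\cap\eta^\perp)<\dim C$. By (13), Lemma 2 and the induction hypothesis, $M$ is positive definite on $\operatorname{span}(C\cap\eta^\perp)$. Step 1 and continuity now show that $\mathcal M_C$ is strongly monotone on the half-space $\{\xi\mid\langle e,\xi\rangle\ge0\}$.

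By (F4), the directional derivative of $\mathcal M_C$ at $w$ is
$$\mathcal M'(h)=Bh+\max\{0,\langle e,h\rangle\}\,e,\qquad B=A-P_L.$$
Strong monotonicity gives $\langle h,(B+ee^\top)h\rangle>0$ for nonzero $h$ in the half-space. Hence $B+ee^\top\succ0$. If $B$ were not positive definite, there would be $\tau\in[0,1)$ and $u\ne0$ with $(B+\tau ee^\top)u=0$ and $\langle e,u\rangle\ge0$. Then
$$\langle u,\mathcal M'(h)\rangle=\langle e,u\rangle\big(\max\{0,\langle e,h\rangle\}-\tau\langle e,h\rangle\big)\ge0\qquad\text{for all }h.$$
This contradicts the surjectivity given by Lemma 2. So $B\succ0$, and (12) completes the induction.

*Step 3.* To prove (a), take a ball $U$ centered at $\bar\eta$ as in Step 1. For $\xi\in U$, the point $\eta=P_{C^\circ}\xi$ lies in $U$. By (13), Lemma 2 and Step 2, $M$ is positive definite on $\operatorname{span}(C\cap\eta^\perp)$. For $\xi=\bar\eta$ this space is $V$. By Step 1, $\mathcal M_C$ is strongly monotone on $U$.

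*Step 4.* To prove (b), let $\Xi_*$ reduce $C^\circ$ at $\bar\eta$. Let $\Pi(\eta)$ be the orthogonal projector onto $\ker\nabla\Xi_*(\eta)$, a $C^1$ function of $\eta$. By (F2), $\Pi(\eta)$ annihilates $N_{C^\circ}(\eta)$. As the reduced cone is pointed, $N_{C^\circ}(\bar\eta)=C\cap\bar\eta^\perp$ spans the range of $\nabla\Xi_*(\bar\eta)^\top$. So $\Pi(\bar\eta)=I-P_V$.

Differentiate the identity $\Pi(\xi-P_C\xi)P_C\xi=0$ at generic points $\xi\to\bar\eta$. Since $P_C\xi\to0$, we obtain $(I-P_V)R\to0$ for $R=\nabla P_C(\xi)$. By symmetry, $R-P_VRP_V\to0$. As $P_VRP_V\preceq P_V$, relation (12) gives $A-R\succeq cI$ for some $c>0$ and all generic $\xi$ near $\bar\eta$. □

**Proposition 2** *If the map (11) is metrically regular around $(0,0,\bar\eta)$, then it is Lipschitz invertible there and (C1)–(C3) hold. Conversely, if (C1)–(C3) hold and $D^\circ$ is reducible at $\bar\eta$, then it is Lipschitz invertible there.*

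*Proof* The matrix
$$\mathcal H=\begin{pmatrix}H&J^\top\\J&0\end{pmatrix}$$
is nonsingular if and only if $J$ is surjective and $H$ is nondegenerate on $L_0$.

If $\Theta$ is metrically regular, then (C1) holds by Theorem 1, and in particular $\bar\eta\in C^\circ$. Take $\eta\in\operatorname{int}C^\circ$ close to $\bar\eta$. Near $(0,\eta)$, the set $\Gamma$ agrees with $\{0\}\times\mathbb R^l$. So metric regularity around $(0,0,\eta)$ forces $\mathcal H$ to be nonsingular.

In both parts we may therefore assume (C1) and the nonsingularity of $\mathcal H$. Define matrices $Z,M$ by $\mathcal H^{-1}(0,w)=(Zw,-Mw)$. Then $JZ=I$ and $HZ=J^\top M$. Hence $M=Z^\top HZ$ is symmetric, and the decomposition $L_1=L_0\oplus ZV$ is orthogonal for the form of $H$. It follows that (C3) holds exactly when $M$ is positive definite on $V$. Moreover,
$$\mathcal H^{-1}\Theta(h,w,\eta)=(h-Zw,\ Mw+\eta-\bar\eta).$$
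Taking $h-Zw$ as a new variable, we see that $\Theta$ is metrically regular, or Lipschitz invertible, exactly when the map $\vartheta$ of Lemma 4 is. Both assertions follow from that lemma. □

It remains to connect (5) with the Aubin property of the given map $\mathcal S$. We do this by stratification and Sard's theorem, whose use for generic statements in semialgebraic optimization is well established; see, e.g., [9]. Recall that a $C^1$ map $\Psi$ is *transversal* at $\bar\xi$ to a manifold $\Sigma\ni\Psi(\bar\xi)$ if the range of $\nabla\Psi(\bar\xi)$ and $T_\Sigma(\Psi(\bar\xi))$ span the whole space.

**Lemma 5** *Every closed semialgebraic set $X$ has a finite partition into smooth manifolds with the following property. If a $C^1$ map $\Psi$ is transversal at $\bar\xi$ to the member $\Sigma$ containing $\bar\sigma=\Psi(\bar\xi)$, then*
$$\ker\nabla\Psi(\bar\xi)^\top\cap N_X(\bar\sigma)=\{0\},\qquad N_{\Psi^{-1}(X)}(\bar\xi)=\nabla\Psi(\bar\xi)^\top N_X(\bar\sigma).\tag{14}$$

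*Proof* Hardt's theorem [1, Theorem 9.3.2] states that a continuous semialgebraic map is topologically trivial over each member of a finite semialgebraic partition of its target, compatibly with finitely many given semialgebraic subsets of its domain. Apply it to the projection
$$X\times\operatorname{Gph}N_X\to X,\qquad(\sigma,x,u)\mapsto\sigma,$$
and to the subsets $\{u\in\widehat N_X(x)\}$ and $\{x=\sigma\}$. Refine the resulting partition to a Whitney stratification. For $\bar\sigma\in\Sigma$ we then have a continuous map $(\tau_1,\tau_2):\Sigma\times\operatorname{Gph}N_X\to\operatorname{Gph}N_X$, denoted by $\tau$, such that:

- $\tau(\bar\sigma,\cdot)$ is the identity;
- each $\tau(\sigma,\cdot)$ preserves $\operatorname{Gph}\widehat N_X$;
- $\tau_1(\sigma,\bar\sigma,u)=\sigma$ for all $u\in N_X(\bar\sigma)$.

A regular normal is orthogonal to the stratum through its base point. So Whitney's condition (a) gives $N_X(\bar\sigma)\subset T_\Sigma(\bar\sigma)^\perp$. Transversality yields the first formula in (14), and (F2) yields the inclusion "$\subset$" in the second.

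Conversely, let $(x_i,u_i)\to(\bar\sigma,u)$ with $u_i\in\widehat N_X(x_i)$. The map $(\xi,\sigma)\mapsto\Psi(\xi)-\sigma$, $\sigma\in\Sigma$, is a submersion at $(\bar\xi,\bar\sigma)$. So it has a continuous right inverse $r\mapsto(\xi(r),\sigma(r))$ on some ball $\varepsilon\mathbb B$, sending $0$ to $(\bar\xi,\bar\sigma)$. The continuous maps
$$r\mapsto\tau_1(\sigma(r),x_i,u_i)-\sigma(r)$$
tend to zero uniformly on $\varepsilon\mathbb B$. By Brouwer's theorem they have, for large $i$, fixed points $r_i$, and $r_i\to0$. Then $\Psi(\xi(r_i))=\tau_1(\sigma(r_i),x_i,u_i)$, and (F2) gives
$$\nabla\Psi(\xi(r_i))^\top\tau_2(\sigma(r_i),x_i,u_i)\in\widehat N_{\Psi^{-1}(X)}(\xi(r_i)).$$
In the limit, $\nabla\Psi(\bar\xi)^\top u\in N_{\Psi^{-1}(X)}(\bar\xi)$. □

If $\Omega$ is semialgebraic, we fix such a partition of $\Lambda$. It does not depend on $f$ and $G$. We call a point of $\operatorname{Gph}\mathcal S$ *transversal* if the map (4) is transversal there to the respective member of the partition. This is the case whenever $\nabla\Psi$ is surjective at the point.

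The last lemma of this section does not need reducibility. Its first assertion is proved as in [3].

**Lemma 6** *Condition (5) implies the Aubin property of $\mathcal S$. The converse holds if $\nabla\Psi(\bar p,\bar z,\bar\lambda)$ is surjective, and also if $\Omega$ is semialgebraic and the reference point is transversal.*

*Proof* Assume (5). By (F2), any $(p^*,0)\in N_{\operatorname{Gph}\mathcal S}$ equals $\nabla\Psi^\top u$ for some $u\in N_\Lambda$. Then $u=0$ by (5), and (F1) applies.

For the converse, (14) holds with $X=\Lambda$ by (F2) or Lemma 5. If $u$ satisfies the premise of (5), then $(\nabla_p\Psi^\top u,0)\in N_{\operatorname{Gph}\mathcal S}$. By (F1), $\nabla\Psi^\top u=0$, and so $u=0$ by (14). □

## 5 Lipschitzian Stability of Stationarity Maps

We begin with the general problem (2).

**Theorem 2** *Let $\Omega$ be reducible at $G(\bar p,\bar z)$. The following statements are equivalent.*

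*(i) The coderivative condition (5) holds.*

*(ii) For every parameterization, the stationarity map has the Aubin property around the reference point.*

*(iii) For every parameterization, the stationarity map has a Lipschitzian localization around the reference point.*

*They imply (C1)–(C3), as well as the S-stationarity of all points of $\operatorname{Gph}\mathcal S$ near the reference point. Conversely, if (C1)–(C3) hold and $D^\circ$ is reducible at $\bar\eta$, then (i)–(iii) hold.*

*Proof* Lemma 6 gives (i)⇒(ii). It also gives (ii)⇒(i), because $\nabla\Psi$ is surjective for the parameterization $f(\bar p,z)-\langle a,z\rangle$, $G(\bar p,z)-b$ with parameter $(a,b)$. The implication (iii)⇒(ii) is trivial.

Write (10) as $0\in\varphi(p,z,\eta)+Q(z,\eta)$ with
$$\varphi=(\nabla_zf+\nabla_zg^\top\eta,\ g),\qquad Q(z,\eta)=\{0\}\times\big(-N_D^{-1}(\eta)\big).$$
Let $\Phi$ be the linearization from (F3). Then
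$$\Theta^{-1}(a,b)=\{(h,Jh-b,\eta)\mid(\bar z+h,\eta)\in\Phi^{-1}(a,b)\}.$$
So the Aubin property of $\Phi^{-1}$ implies metric regularity of $\Theta$. In the other direction, if $\Theta$ is Lipschitz invertible, then $\Phi^{-1}$ has a Lipschitzian localization. As $\Phi$ depends only on the nominal data, (F3) then yields (iii).

Assume (ii). Complete $\Xi$ to a local $C^2$ diffeomorphism $\widetilde\Xi=(\Xi,\Xi')$, and consider the parameterization
$$f(\bar p,z)-\langle a,z\rangle,\qquad\widetilde\Xi^{-1}\big(\widetilde\Xi(G(\bar p,z))-(b,0)\big).$$
Its reduced constraint function is $g(\bar p,z)-b$. So the solution map of its system (10) is $(\varphi(\bar p,\cdot)+Q)^{-1}$, which therefore has the Aubin property. By (F3), so has $\Phi^{-1}$, and $\Theta$ is metrically regular. Proposition 2 gives (C1)–(C3) and the Lipschitz invertibility of $\Theta$, hence (iii).

By (C1), every solution of (10) near the reference point satisfies $\eta\in N_C(g(p,z))\subset\widehat N_D(g(p,z))$. So it is S-stationary. The last assertion follows from the converse part of Proposition 2. □

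For problem (1) with a standard set $K$, we use the product of the reductions from Lemma 1, taken at $(\bar y,-F(\bar p,\bar x,\bar y))$. By (6), in each factor of $K$ the multipliers entering Proposition 1 are
$$\bar\eta_1=P_E\bar\mu,\qquad\bar\eta_2=-P_E\bar\nu.$$
We say that the *sign condition* holds if in each factor these vectors satisfy (8) or (9), according to the type of $K_0$. For a semidefinite factor, it says that $\bar\mu_{\beta\beta}$ and $\bar\nu_{\beta\beta}$ are negative semidefinite and at least one of them is negative definite. It is void in factors with $E=\{0\}$.

**Theorem 3** *Consider problem (1) with a standard set $K$.*

*(a) Condition (5) holds if and only if the sign condition, (C2) and (C3) hold. In this case $\mathcal S$ has a Lipschitzian localization around the reference point, and its values are S-stationary.*

*(b) At a transversal point of $\operatorname{Gph}\mathcal S$, the Aubin property of $\mathcal S$, the existence of a Lipschitzian localization and condition (5) are equivalent.*

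*(c) Let $f,F$ be $C^\infty$, and let $s$ be arbitrary. For almost every $(a,b)\in\mathbb R^{n+m}\times\mathbb R^m$, all points in the graph of the stationarity map for the data $f-\langle a,(x,y)\rangle$, $F-b$ are transversal. The equivalences in (b) then hold at each of them.*

*Proof* By Lemma 1, $\Omega$ is reducible and $D^\circ$ is reducible at each of its points. So (a) follows from Theorem 2 and Proposition 1. Since $\Omega$ is semialgebraic, (b) follows from (a) and Lemma 6.

For the data in (c), the map (4) is $(\nabla_z\mathcal L-a,\ y,\ b-F,\ \lambda)$. It is a $C^\infty$ submersion in $(a,b,p,x,y,\lambda)$. By the parametric transversality theorem [14, Chapter 2, §3], for almost every fixed $(a,b)$ it is transversal to any one given manifold. The partition of $\Lambda$ is finite, so (c) follows. □

*Remark 1* Under (C2), and in particular if $\nabla_xF$ is surjective, the first equation of (10) determines the multiplier as a $C^1$ function of $(p,z)$. The conclusions then carry over to the stationarity map without multipliers.

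Additional constraints with values in a standard set can be included in (2). They give convex factors of $D$, for which (C1) is automatic. The equivalence of (i)–(iii) in Theorem 2 also covers any closed convex semialgebraic cone $K$ at points with $\bar y=F(\bar p,\bar x,\bar y)=0$, by the linear splitting at the beginning of the proof of Lemma 1.

We now return to the setting of [3]. Let $I_y=\{i\mid\bar y_i=0\}$, $I_F=\{i\mid F_i(\bar p,\bar z)=0\}$ and $I_0=I_y\cap I_F$.

**Corollary 1** *For $K=\mathbb R^m_+$, the hypothesis of [3, Corollary 1] is equivalent to the following three conditions.*

1. *For all $i\in I_0$, one has $\bar\mu_i\le0$, $\bar\nu_i\le0$ and $\bar\mu_i+\bar\nu_i<0$.*
2. *The linear equations $(h_y)_i=0$ $(i\in I_y)$ and $\nabla_zF_i(\bar p,\bar z)h=0$ $(i\in I_F)$ in $h=(h_x,h_y)$ are independent.*
3. *The form of $\nabla^2_{zz}(f+\langle\bar\nu,F\rangle)(\bar p,\bar z)$ is nondegenerate, with equally many negative eigenvalues, on $L_0$ and on $L_1$. Here $L_0$ is the solution space of these equations. The space $L_1$ arises by omitting, for $i\in I_0$, the first equation if $\bar\mu_i=0$ and the second if $\bar\nu_i=0$.*

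*They guarantee a Lipschitzian localization of $\mathcal S$, and at transversal points they are necessary for its Aubin property.*

*Proof* The reduction is affine, with $K_0=\mathbb R_+$ for $i\in I_0$ and $K_0=\{0\}$ otherwise. The three conditions are (8), (C2) and (C3), so Theorem 3 applies. □

Conditions of this kind are familiar from strong stability [15, 16, 17, 19], and for the orthant we do not claim them as a new test for local uniqueness. The corollary identifies them with the coderivative condition and shows that, at transversal points, the Aubin property alone enforces them.

*Example 1 (continued)* Let the origin be M-stationary for $(\bar p_1,\bar p_2)$. There $\Xi$ is the identity, $J$ is bijective and $H=I$, so (C2) and (C3) hold. By Theorem 3, $\mathcal S$ has the Aubin property if and only if $\bar p_1,\bar p_2\preceq0$ and one of these matrices is negative definite.

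For $\bar p_1=\operatorname{diag}(-1,0)$ and $\bar p_2=\operatorname{diag}(0,-1)$ the Aubin property thus fails, although $\bar\mu+\bar\nu\prec0$. If variables and parameters are restricted to diagonal matrices, Corollary 1 gives a Lipschitzian localization at the same point. So the literal matrix analogue of condition 1 is not sufficient.

The remaining examples concern our assumptions. That transversality cannot be dropped from Theorem 3(b) is shown by [3, Example 6], where two Lipschitz branches meet.

*Example 2* Take $K=\mathbb R_+$, $x\in\mathbb R$, $f=0$ and $F=x$. The perturbation map of [3] is polyhedral, hence calm, and all derivatives in $p$ vanish. So [3, Theorem 3] applies. Yet every feasible point is M-stationary with $\lambda=0$. Thus uniqueness is lost if the constraint qualification contained in (5) is weakened to calmness.

*Example 3* In (2), let $\Omega$ be the union of the two axes of $\mathbb R^2$, $G=z$ and $f=\frac12\|z-p\|^2$. Then $\nabla\Psi$ is surjective and
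$$\mathcal S(p)=\{(p_1,0,0,p_2),\ (0,p_2,p_1,0)\}.$$
The Aubin property holds around the origin, and so does (5) by Lemma 6. There is no single-valued localization. Hence pointedness cannot be omitted from Definition 1.

Finally, Theorem 3 does not extend to all convex semialgebraic sets $K$. The construction uses the classical device of a gradient which covers the plane twice, cf. [18]. A counterexample for variational inequalities is given in [20].

*Example 4* In polar coordinates $(r,\theta)$ of $u\in\mathbb R^2$, put $\phi(u)=\frac12r^2+2r^3\cos4\theta$. This function is semialgebraic, has a Lipschitz Hessian, and is convex on some disc $\varepsilon\mathbb B$. Let $K\subset\mathbb R^3$ be the epigraph of its restriction to this disc. Take $x,y\in\mathbb R^3$, $p\in\mathbb R^6$, $\bar p=0$, $F=-x$ and
$$f=-x_1/x_3-y_1+\tfrac12(x_3+1)^2-\langle p,(x,y)\rangle.$$
Then $\nabla\Psi$ is surjective, and the multiplier is a smooth function of $(p,x,y)$. Near $\bar x=(0,0,-1)$, $\bar y=0$, the feasible set is the $C^1$ manifold parameterized by $\chi(u,t)=(t\nabla\phi(u),-t,u,\phi(u))$. So M-stationarity means
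$$(\nabla\gamma(u),\,t-1)=\nabla\chi(u,t)^\top p,\qquad\gamma=\partial_1\phi-u_1=r^2(7\cos3\theta-\cos5\theta).\tag{15}$$
Write $c_j=\cos j\theta$ and $s_j=\sin j\theta$. For $u\ne0$,
$$\det\nabla^2\gamma=-686c_3^2-441s_3^2-46c_5^2-25s_5^2+420c_3c_5+210s_3s_5\le-46.$$
In complex notation,
$$\nabla\gamma=re^{i\theta}\big[(14c_3-21is_3)+(-2c_5+5is_5)\big].$$
The first term in the brackets dominates the second, so $\nabla\gamma$ has winding number $-2$. Thus $\nabla\gamma$ is a positively homogeneous double covering of the punctured plane, with bounded inverse Jacobians. By lifting segments, one sees that it is metrically regular around the origin.

The right-hand side of the equation in (15) is Lipschitz in $(u,t)$ with constant $O(\|p\|)$. So the Lyusternik–Graves iteration gives the Aubin property of $\mathcal S$, and (5) holds by Lemma 6. However, for $p=(0,0,0,p_4,p_5,0)\neq0$ the system becomes $\nabla\gamma(u)=(p_4,p_5)$, $t=1$. It has two solutions, and both tend to the reference point as $p\to0$.

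## 6 Conclusion

For complementarity with respect to products of convex polyhedra, Lorentz cones and semidefinite cones, the coderivative condition holds exactly when the M-stationary pair continues uniquely and in a Lipschitz way under every $C^2$ parameterization. It can be verified by sign, rank and inertia tests, and at transversal points it is equivalent to the Aubin property. The reason is geometric: metric regularity excludes boundary points of the graph of the limiting normal cone mapping. Over the vertex of a pointed semialgebraic cone, this leaves only the part of the graph which is shared with the convex hull.

## References

1. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
2. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
3. Červinka, M., Outrata, J.V., Pištěk, M.: On stability of M-stationary points in MPCCs. Set-Valued Var. Anal. **22**, 575–595 (2014)
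4. Chen, L., Chen, R., Sun, D., Zhang, L.: Characterizations of the Aubin property of the solution mapping for nonlinear semidefinite programming. arXiv:2408.08232 (2024)
5. Chen, L., Chen, R., Sun, D., Zhu, J.: Aubin property and strong regularity are equivalent for nonlinear second-order cone programming. arXiv:2406.13798 (2024)
6. Ding, C., Sun, D., Ye, J.J.: First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints. Math. Program. **147**, 539–579 (2014)
7. Dontchev, A.L., Rockafellar, R.T.: Characterizations of strong regularity for variational inequalities over polyhedral convex sets. SIAM J. Optim. **6**, 1087–1105 (1996)
8. Dontchev, A.L., Rockafellar, R.T.: Implicit Functions and Solution Mappings. Springer, Heidelberg (2009)
9. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. **26**, 513–534 (2016)
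10. Flegel, M., Kanzow, C., Outrata, J.V.: Optimality conditions for disjunctive programs with application to mathematical programs with equilibrium constraints. Set-Valued Anal. **15**, 139–162 (2007)
11. Gfrerer, H., Klatte, D.: Lipschitz and Hölder stability of optimization problems and generalized equations. Math. Program. **158**, 35–75 (2016)
12. Gfrerer, H., Outrata, J.V.: On Lipschitzian properties of implicit multifunctions. SIAM J. Optim. **26**, 2160–2189 (2016)
13. Gfrerer, H., Outrata, J.V.: Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles. arXiv:2602.05684 (2026)
14. Guillemin, V., Pollack, A.: Differential Topology. Prentice-Hall, Englewood Cliffs (1974)
15. Günzel, H., Hernández Escobar, D., Rückmann, J.-J.: MPCC: strong stability of M-stationary points. Set-Valued Var. Anal. **29**, 645–659 (2021)
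16. Jongen, H.Th., Möbert, T., Rückmann, J.-J., Tammer, K.: On inertia and Schur complement in optimization. Linear Algebra Appl. **95**, 97–109 (1987)
17. Jongen, H.Th., Shikhman, V., Steffensen, S.: Characterization of strong stability for C-stationary points in MPCC. Math. Program. **132**, 295–308 (2012)
18. Klatte, D., Kummer, B.: Nonsmooth Equations in Optimization. Kluwer, Dordrecht (2002)
19. Kojima, M.: Strongly stable stationary solutions in nonlinear programs. In: Robinson, S.M. (ed.) Analysis and Computation of Fixed Points, pp. 93–138. Academic Press, New York (1980)
20. Ma, J., Sun, D.: The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194 (2025, revised 2026)
21. Ouyang, W., Milzarek, A.: From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials. arXiv:2611.17164 (2026)
22. Robinson, S.M.: Normal maps induced by linear transformations. Math. Oper. Res. **17**, 691–714 (1992)
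23. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
24. Scheel, H., Scholtes, S.: Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. Math. Oper. Res. **25**, 1–22 (2000)
25. Ye, J.J., Zhou, J.: First-order optimality conditions for mathematical programs with second-order cone complementarity constraints. SIAM J. Optim. **26**, 2820–2846 (2016)
26. Zarantonello, E.H.: Projections on convex sets in Hilbert space and spectral theory. In: Contributions to Nonlinear Functional Analysis, pp. 237–424. Academic Press, New York (1971)
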